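# Reducing Real-Weight All-Pairs Shortest Paths to Integer Weights with Linear Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Las Vegas reduction, without fast matrix multiplication, from all-pairs shortest paths (APSP) with real weights to APSP with integer weights. It turns an $O(n^{3-\varepsilon}(\log u)^{O(1)})$ algorithm for weights in $[-u,u]$ into an $O(n^{3-\Omega(\varepsilon)})$ algorithm for real weights. This improves the saving $\Omega(\varepsilon^3)$ of Fischer, Polak and Schmidt and gives the linear loss that they asked for. The same holds for Exact Triangle. A second randomized reduction uses fast matrix multiplication and loses nothing in the exponent: for $0<\delta\le(3-\omega)/(3+\omega)$, real APSP is no harder than listing $n^{3-\delta}$ zero triangles under polynomially bounded integer weights. Both reductions only add, subtract and compare reals.

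## 1 Introduction

APSP asks for all distances in a directed $n$-vertex graph without negative cycles. Exact Triangle asks whether an edge-weighted tripartite graph has a triangle of weight zero. Integer weights can be hashed and processed bit by bit, while real weights admit neither operation. We study how much running time this difference can cost.

Alman and Vassilevska Williams [3] gave the first truly subcubic algorithms for both problems. Chan, Itakura, Ma and Yu [5] derandomized real APSP. Essayag and Zabokritskiy [9] reached deterministic time $O(n^{2.9929729})$, and they report a slightly smaller exponent for integer weights. These works treat reals by adapting a particular algorithm. A reduction would transfer other integer algorithms as well.

Fischer, Polak and Schmidt [11] gave the first such reduction. It is combinatorial, meaning that it avoids fast matrix multiplication. It turns a saving $\varepsilon$ in the integer exponent into $\Omega(\varepsilon^3)$ for real APSP and $\Omega(\varepsilon^2)$ for real Exact Triangle. They note that fast matrix multiplication improves the former to $\Omega(\varepsilon^2)$. They ask for a lossless reduction, or at least a saving of $\Omega(\varepsilon)$ [11, Section 1.3].

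Our model is that of [9]: real additions, subtractions and comparisons have unit cost, and integer operations are charged at bit cost. The notation $\widetilde O$ hides powers of $\log n$.

**Theorem 1.1.** There are absolute constants $c_0>0$ and $c\ge1$ with the following property. Put $g=\lfloor n^{c_0}\rfloor$, and let $1\le R\le g^{1/c}$ be an integer. Real APSP reduces, in expected time $\widetilde O(n^3/R)$, to $\widetilde O(R^c(n/g)^3)$ instances of integer APSP with at most $3g$ vertices and $\widetilde O(R^c)$-bit weights. The reduction is Las Vegas and combinatorial. The same statement holds for Exact Triangle. If fast matrix multiplication is allowed, the APSP reduction can be made deterministic.

Suppose the integer problem takes time $O(n^3(\log u)^a/S(n))$ for all $u\ge2$, where $1\le S(n)\le n$. Choosing $R=\lfloor S(g)^{1/(ca+c+1)}\rfloor$ solves the real problem in time $\widetilde O(n^3/R)$. A saving $\varepsilon$ therefore becomes $\Omega_a(\varepsilon)$. Likewise, a speedup $2^{(\log n)^\beta}$ becomes $2^{\Omega((\log n)^\beta)}$ for every fixed $0<\beta<1$.

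The hidden constant is small, so Theorem 1.1 does not improve the known exponent of real APSP. Its content is the reduction, which shows that combinatorial savings for real and integer weights agree up to a constant factor. Our second theorem preserves the exponent itself, with a different integer problem as its target. Here $\omega$ is the matrix multiplication exponent.

**Theorem 1.2.** Fix $0<\delta\le(3-\omega)/(3+\omega)$. Consider tripartite graphs with at most $n$ vertices per part and polynomially bounded integer weights. Suppose their zero triangles can be listed in time $T(n)$ whenever there are at most $n^{3-\delta}$ of them. Then real APSP and real Exact Triangle can be solved, with high probability, in time $\widetilde O(T(n))+n^{3-\delta+o(1)}$.

The output size forces $T(n)=\Omega(n^{3-\delta})$, so this bound is $T(n)n^{o(1)}$. The range includes $\delta\le0.116$ by $\omega<2.372$ [2], and $\delta\le1/7$ by the recent preprint bound $\omega\le9/4$ [16]. Listing is a natural target: an algorithm that hashes modulo a small prime and inspects all surviving triangles meets every zero triangle. A lossless reduction to integer APSP itself remains open.

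Theorem 1.1 rests on a covering lemma. Apart from a small explicit set, every triangle has a representation in which its edge weights, after subtracting a part described by short integers, are not much larger than the weight of that triangle. The construction never fixes a scale, so it treats very negative and barely negative triangles together. In [11] the former require separate dominance products.

The plan of passing from low rank to few values and then to additive structure comes from Abboud et al. [1] and Fischer [10]. Applying the Frank–Tardos method [12] to that structure is due to [11]. Our blocks and incumbents follow [9] and Chan, Vassilevska Williams and Xu [6].

Section 2 gives the algorithm. Sections 3–6 construct its integer instances, and Section 7 proves Theorem 1.1. Section 8 proves Theorem 1.2.

## 2 The min-plus algorithm

APSP reduces to $O(\log n)$ min-plus products $\min_k(A_{ik}+B_{kj})$ of finite real matrices [9, Section 2.3]. We describe one product.

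### 2.1 Blocks and negative triangles

Let $d$ be the least power of four with $d\ge g^8$. Split the intermediate indices into blocks of $d$ *candidates*, repeating one to fill the last block. We write $\operatorname{poly}(d)$ for $d^{O(1)}$ with an absolute exponent. Choose $c_0$ so small that every such quantity below is at most $\sqrt n$. Choose $c$ so large that every factor $R^{O(1)}$ below is at most $g/R$.

Fix a block, with rows $I$, candidates $K$ and columns $J$. Give each pair $(i,j)$ an *incumbent* $p=p(i,j)\in K$, and weight the complete tripartite graph by
$$w(ik)=A_{ik},\qquad w(kj)=B_{kj},\qquad w(ij)=C_{ij}:=-A_{ip}-B_{pj}.\tag{1}$$
For a function $f$ on edges and a triangle $t$, let $f(t)$ be the sum over its edges. A candidate $k$ beats the incumbent exactly when $w(i,k,j)<0$. It therefore suffices to find all negative triangles.

To *mark* a triangle is to output it for direct evaluation. We can afford $\widetilde O(n^2d/R)$ marks per block.

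### 2.2 Split models and integer filters

A *split model* is a subgraph with an integer $h(e)$ and a real $r(e)$ on each edge, such that all its triangles satisfy
$$h(t)\ne0\ \Rightarrow\ \operatorname{sign}w(t)=\operatorname{sign}h(t),\qquad h(t)=0\ \Rightarrow\ w(t)=r(t).$$
It *$H$-captures* a triangle $t$ if it contains $t$, $h(t)=0$, and $|r(e)|\le H|w(t)|$ for each edge $e$ of $t$.

A *layer* is a partition of $J$ into at most $d$ groups $J'$, with one weighted subgraph on $(I,K,J')$ for each group.

**Lemma 2.1 (Covering).** For any incumbents, one can deterministically, in time $\widetilde O(n^2d/R)$, mark triangles and construct $\widetilde O(R^{35})$ layers of split models that together $H$-capture every unmarked triangle of nonzero weight. The integers $H$ and $h(e)$ have $\widetilde O(R^{36})$ bits.

**Lemma 2.2 (Filters).** In the same time one can deterministically mark triangles and construct $\widetilde O(R^{107})$ layers of subgraphs with $\widetilde O(R^{36})$-bit integer weights, called *filters*. Every negative triangle of a filter is negative under $w$. Every unmarked negative triangle of $w$ is negative in some filter.

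**Algorithm 1: Minima of one block**

1. Sample $\sqrt d$ candidates. At each $(i,j)$, make the best sampled candidate the incumbent.
2. Apply Lemma 2.2 and evaluate all marked triangles.
3. Cut the three parts of each filter into sets of at most $g$ vertices. Call a triple of such sets a *cube*.
4. Test each cube for a negative triangle by one integer APSP call on its arcs $I\to K\to J$.
5. Evaluate, with the real weights, all triangles of every cube that passes the test.
6. At each $(i,j)$, return the least sum $A_{ik}+B_{kj}$ seen, including that of the incumbent.

By Lemma 2.2, each negative triangle is evaluated in line 2 or line 5. The output is thus correct for every sample.

## 3 Three combinatorial operations

In Sections 3–5, $Q$ is a positive integer parameter with $Q\le d$. Lemma 3.3 holds for any $Q$.

**Lemma 3.1 (Anchors).** Let each element $j$ of a set $J'$ have a label $f(j)$, with $\operatorname{poly}(d)$ labels in all. Let real scores $\varphi(k,f)$ be given for all $k\in K$ and labels $f$. In time $\widetilde O(|J'|+d|J'|/Q)+\operatorname{poly}(d)$ one can mark pairs $(k,j)$ and choose $\widetilde O(Q)$ labels, called *anchors*, so that each unmarked pair has an anchor $f$ with $\varphi(k,f)\le\varphi(k,f(j))$.

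*Proof.* Group the elements by label. For each $k$, mark the $\lceil|J'|/Q\rceil$ elements of least score, and let $F_k$ be their set of labels. The label of a random element lies in $F_k$ with probability at least $1/Q$. Hence some label meets a $1/Q$ fraction of any subfamily of these sets. The greedy method hits them all with at most $1+Q\ln d$ labels. ∎

**Lemma 3.2 (Centers).** Given a sequence of subsets of $[n]$, each of size at least $n/Q$, one can select at most $2Q$ of them as *centers* and assign each set to a center that does not come after it, with an intersection of size at least $n/(4Q^2)$. The time is nearly linear in $n$ plus the total size.

*Proof.* Scan the sets in order. If at least half of the current set is unclaimed, it becomes its own center and claims those elements. Each center claims at least $n/(2Q)$ elements, so there are at most $2Q$ centers. Any other set has more than $n/(2Q)$ claimed elements. Assign it to the center that claimed the most of them. ∎

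**Lemma 3.3 (Thresholds).** Let each edge of a tripartite graph on $(I,K,J)$ carry a real $\mu(e)$. One can choose a set $\Theta$ of at most $Q^2$ of these numbers and mark $O(|I||K||J|/Q)$ triangles so that each unmarked triangle $t$ has a $\theta\in\Theta$ with
$$\min_{e\in t}\mu(e)\le\theta\le\max_{e\in t}\mu(e).$$
The time is nearly linear in the size of the graph plus $|I||K||J|/Q$.

*Proof.* Sort the edges between $K$ and $J$ by $\mu$, and put every $\lceil|K||J|/Q^2\rceil$-th value in $\Theta$. Each interval of $\mathbb R\setminus\Theta$ contains at most $|K||J|/Q^2$ of these edges. We must mark the triangles whose three edges lie in one interval.

Fix $i\in I$ and an interval containing an edge at $i$. If at most $|J|/Q$ edges $ij$ lie in it, combine each of them with each edge $ik$ in it. Otherwise combine $i$ with every edge $kj$ in it. The second case occurs for at most $Q$ intervals. Each case therefore produces at most $|K||J|/Q$ triples for this $i$. ∎

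## 4 Reduction to few values

A *shift* at a vertex adds a number to all its edges toward one part and subtracts that number from all its edges toward the other. Shifts preserve triangle weights. We also call the result of any sequence of these operations a shift of $w$.

**Lemma 4.1.** For weights (1), one can mark triangles and construct a set $S$ of $\operatorname{poly}(d)$ reals and $\widetilde O(Q^2)$ shifts of $w$, in time $\widetilde O(n^2d/Q+n^2Q^2)$, with the following property. For each unmarked triangle $t$, one of the shifts puts all three edge weights of $t$ within $3|w(t)|$ of $S$.

*Proof.* We use Fredman's trick [13]. For $k,p\in K$, sort the $2n$ keys
$$a_i=A_{ik}-A_{ip},\qquad b_j=B_{pj}-B_{kj}.\tag{2}$$
Cut the list into buckets of $\lceil n/(dQ)\rceil$ keys, and call the last key of each bucket a *separator*. Mark $(i,k,j)$ whenever $a_i$ and $b_j$ share a bucket. Over all $k,p$ this gives $O(n^2d/Q)$ marks. Let $S_0$ consist of zero and all separators, and put $S=S_0-S_0$.

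Take an unmarked $t=(i,k,j)$ and $p=p(i,j)$. Then $w(t)=a_i-b_j$, and a separator lies between these two keys. Both keys are thus within $|w(t)|$ of $S_0$.

For each row $i$, apply Lemma 3.1 with labels $p(i,j)$ and scores $\operatorname{dist}(A_{ik}-A_{ip},S_0)$, marking the corresponding triangles. Do the same for each column $j$, with scores $\operatorname{dist}(B_{pj}-B_{kj},S_0)$. Pad all anchor lists to a common length.

A pair of list positions selects an anchor $p_i$ for every row and $p_j$ for every column. It defines the shift
$$A_{ik}-A_{ip_i},\qquad B_{kj}-B_{p_jj},\qquad C_{ij}+A_{ip_i}+B_{p_jj}.$$
If $t$ is still unmarked, some pair of positions puts the first number within $|w(t)|$ of $S_0$ and the second within $|w(t)|$ of $-S_0$. The three numbers sum to $w(t)$, so the third is within $3|w(t)|$ of $S$. ∎

## 5 Reduction to few generators

Replacing $\operatorname{poly}(d)$ arbitrary reals by integers may require $\operatorname{poly}(d)$ bits, which would erase the saving. We next reduce to a number of reals that depends only on $Q$ and $\log n$.

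**Lemma 5.1.** Let $v$ be any weighting of a block with values in a set $S$ of $\operatorname{poly}(d)$ reals. In time $\widetilde O(n^2d/Q+n^2Q^{O(1)})$ one can mark triangles and construct $\widetilde O(Q^7)$ layers. Each group of a layer has a shift $v'$ of $v$, a vector $\gamma\in\mathbb R^\kappa$ with $\kappa=O(Q^4\log n)$, and vectors $z(e)\in\mathbb Z^\kappa$ with $\|z(e)\|_1\le2n$. Every unmarked triangle $t$ lies in a group in which
$$|v'(e)-\langle z(e),\gamma\rangle|\le10n\,|v(t)|\qquad\text{for all }e\in t.$$

The count of generators below is an algorithmic form of the fact that popular differences have small additive dimension, as in Shkredov and Yekhanin [17]. Similar counting underlies lower bounds for two-query locally decodable codes [8]. Processing differences in order of their errors makes one set of generators valid at every scale.

*Proof.* In this proof, $A,B,C$ denote the three matrices of $v$.

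*A matching for each edge.* Fix $(k,j)$. Give a pair $(i,i')\in I\times I$ the cost $|A_{ik}+B_{kj}+C_{i'j}|$. Build a matching $M_{kj}$ between two copies of $I$ by repeatedly taking a cheapest available pair, until it has $\lceil n/Q\rceil$ pairs. Let $\tau_{kj}$ be its largest cost. Mark $(i,k,j)$ if either copy of $i$ is matched.

If $t=(i,k,j)$ is unmarked, the pair $(i,i)$ was available throughout. Hence
$$\tau_{kj}\le|v(t)|.\tag{3}$$
Group the rows by value once for each $k$ and once for each $j$. Sorting the $|S|^2$ pairs of values then builds $M_{kj}$ in time $\widetilde O(|S|^2+n/Q)$.

*Eliminating $C$.* For each $j$, order the candidates by $\tau_{kj}$ and apply Lemma 3.2 to the sets of second coordinates of the $M_{kj}$. Column $j$ obtains at most $2Q$ center candidates. Let $k_0=k_0(k,j)$ be the center assigned to $k$. Joining $M_{kj}$ and $M_{k_0j}$ on their second coordinates gives a matching $M'_{kj}$ of at least $n/(4Q^2)$ pairs $(i,i_0)$ with
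$$|A_{ik}+B_{kj}-A_{i_0k_0}-B_{k_0j}|\le2\tau_{kj}.$$

*Eliminating $A_{ik}$.* For each $(k,k_0)$, order the columns $j$ with $k_0(k,j)=k_0$ by $\tau_{kj}$. Apply the procedure of Lemma 3.2, with parameter $4Q^2$, to the first coordinates of the $M'_{kj}$. There are at most $8Q^2$ center columns. If $j_0$ is assigned to $j$, put
$$y_{kj}=B_{kj}-B_{k_0j}-(B_{kj_0}-B_{k_0j_0}).$$
Joining $M'_{kj}$ and $M'_{kj_0}$ gives a matching $M''_{kj}$ of at least $n/(64Q^4)$ pairs $(i_0,i_1)$ with
$$|y_{kj}-(A_{i_0k_0}-A_{i_1k_0})|\le4\tau_{kj}.\tag{4}$$

*Choosing generators.* Fix $k_0$ and maintain a forest on $I$, initially without edges. Process all $(k,j)$ assigned to $k_0$ in increasing order of $\tau_{kj}$.

If no pair of $M''_{kj}$ lies inside one tree, make $y_{kj}$ a new generator, represented by itself. Add its pairs as forest edges, omitting those that would close a cycle.

Otherwise, take a pair inside one tree and sum (4) along the forest path between its ends. Every forest edge came from an earlier step, so its error is at most $4\tau_{kj}$. We obtain an integer combination of the generators, of coefficient norm at most $n$, within $4n\tau_{kj}$ of $y_{kj}$.

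When a generator is added, each of its pairs has an endpoint whose tree at least doubles in size. A row occurs in at most two pairs, so this happens to at least $n/(128Q^4)$ rows. A row's tree can double at most $\log_2n$ times. Thus $\kappa\le128Q^4\log_2n$.

After adding a generator, recompute each row's tree and its coefficient vector from the root. This costs $\widetilde O(dn\kappa^2)$ in total. Apart from writing coefficient vectors, the rest of the work so far is nearly linear in the total size of the matchings.

The $y_{kj}$ take at most $|S|^4$ values. For each value keep the first combination found. Let $\Gamma=\Gamma_{k_0}$ consist of these combinations and zero. Then $|\Gamma|=\operatorname{poly}(d)$ and $\operatorname{dist}(y_{kj},\Gamma)\le4n\tau_{kj}$.

*Representing the edge $kj$.* Take $(a,b)\in[2Q]\times[8Q^2]$. Group the columns by their $a$-th center $k_0$, padding short lists by repetition. Within this group, put $\beta_k=B_{kj_0}-B_{k_0j_0}$, where $j_0$ is the $b$-th center of $(k,k_0)$. Put $\beta_k=0$ if there is no such center. Form the shift
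$$A'_{ik}=A_{ik}+\beta_k,\qquad B'_{kj}=B_{kj}-B_{k_0j}-\beta_k,\qquad C'_{ij}=C_{ij}+B_{k_0j}.$$
For an unmarked $t=(i,k,j)$, some $(a,b)$ gives $B'_{kj}=y_{kj}$. By (3), this is within $4n|v(t)|$ of $\Gamma$.

*Representing the other edges.* For each $(a,b)$, group and row $i$, apply the procedure of Lemma 3.1 with parameter $Q^4$. Use the labels $C'_{ij}$ and the scores
$$\varphi(k,f)=\operatorname{dist}(-A'_{ik}-f,\Gamma).$$
Over the $O(Q^3)$ choices of $(a,b)$, this gives $O(n^2d/Q)$ marks. Each position in the anchor lists selects a label $f_i$ for every row. It defines a layer with weights $A'_{ik}+f_i$, $B'_{kj}$ and $C'_{ij}-f_i$. There are $\widetilde O(Q^7)$ layers.

For the triangle $t$ above, $\varphi(k,C'_{ij})\le5n|v(t)|$. If $t$ remains unmarked, some layer puts $A'_{ik}+f_i$ within $5n|v(t)|$ of $-\Gamma$. Its third edge is then within $10n|v(t)|$ of $\Gamma-\Gamma$. Finally, let $z(e)$ be the coefficient vector of an element of $\Gamma-\Gamma$ nearest to $v'(e)$. ∎

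## 6 From generators to integers

We use the decomposition of Frank and Tardos [12], and recall its proof to show that it runs in our model.

**Lemma 6.1.** Given $\gamma\in\mathbb R^\kappa$ and an integer $N\ge2$, put $D=2^{\kappa^2}(2N)^\kappa$. In time polynomial in $\kappa$ and $\log N$, one can find reals $\lambda_1>\dots>\lambda_s>0$ and integer vectors $u_1,\dots,u_s$, with $s\le\kappa$, such that the remainders $\gamma^{(a)}=\gamma-\sum_{b\le a}\lambda_bu_b$ satisfy
$$\gamma^{(s)}=0,\qquad\|u_a\|_\infty\le D,\qquad\|\gamma^{(a-1)}\|_\infty\le D\lambda_a,\qquad\|\gamma^{(a)}\|_\infty\le\lambda_a/N.$$

*Proof.* Let $x=\gamma^{(a-1)}/\|\gamma^{(a-1)}\|_\infty$. Doubling and comparison give a rational vector within $1/(2ND)$ of $x$. Simultaneous Diophantine approximation [14] then gives an integer $1\le q\le D$ and an integer vector $u_a$ with $\|qx-u_a\|_\infty\le1/N$. Put $\lambda_a=\|\gamma^{(a-1)}\|_\infty/q$. The new remainder vanishes wherever $x$ is $0$ or $\pm1$, so its support shrinks. We avoid division by storing all reals over a common integer denominator. ∎

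*Proof of Lemma 2.1.* Apply Lemma 4.1 with $Q=R$. In each resulting shift, replace every weight by a nearest element of $S$, and apply Lemma 5.1 to this weighting $v$ with $Q=R^3$. We obtain $\widetilde O(R^{23})$ layers, with $\kappa=\widetilde O(R^{12})$, in time $\widetilde O(n^2d/R)$.

In each group, composing the two shifts writes a shift of $w$ as $\langle z(e),\gamma\rangle+\xi(e)$ with known errors $\xi(e)$. For an unmarked $t$, the appropriate $v$ has $|v(t)|\le10|w(t)|$. So in some group containing $t$,
$$|\xi(e)|\le M|w(t)|\quad\text{for all }e\in t,\qquad M:=103n.\tag{5}$$

Apply Lemma 6.1 with $N=24n$. For $0\le a\le s$, keep the edges with $|\xi(e)|\le\lambda_a/12$, or all edges if $a=0$. Put
$$h(e)=\sum_{b\le a}(7nD)^{a-b}\langle z(e),u_b\rangle,\qquad r(e)=\langle z(e),\gamma^{(a)}\rangle+\xi(e).$$

We check that this is a split model. A triangle has $\|z(t)\|_1\le6n$. If $\langle z(t),u_b\rangle=0$ for all $b\le a$, then $h(t)=0$ and $w(t)=r(t)$. Otherwise the first nonzero product, say at $b$, determines the sign of $h(t)$. Moreover,
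$$w(t)=\lambda_b\langle z(t),u_b\rangle+\langle z(t),\gamma^{(b)}\rangle+\xi(t),$$
and each of the last two terms has magnitude at most $\lambda_b/4$. So $w(t)$ has the same sign, and $|w(t)|\ge\lambda_a/2$.

Now let $t$ satisfy (5), with $\rho=|w(t)|>0$. Choose the largest $a$ with $\lambda_a\ge12M\rho$, or $a=0$ if there is none. The edges of $t$ are kept, and $h(t)=0$ by the preceding inequality. Also $\|\gamma^{(a)}\|_\infty\le12DM\rho$. Hence this model $H$-captures $t$ for $H=25nDM$, with $D$ taken for the largest $\kappa$.

The choice of $a$ multiplies the number of layers by at most $\kappa+1$. All integers have $\widetilde O(\kappa^3)$ bits, and forming a layer costs $\widetilde O(n^2R^{O(1)})$. ∎

*Proof of Lemma 2.2.* Apply Lemma 3.3 to every split model, with $\mu=|r|$ and $Q=R^{36}$. For each threshold $\theta$ we define integer weights $f$ in two ways. The filter has weights $Lh+f$, where the integer $L$ exceeds $3\max_e|f(e)|$.

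* *Rounding*, if $\theta>0$. Keep the edges with $|r(e)|\le10H\theta$. Put $\eta=\theta/(10H)$ and $f(e)=\lceil r(e)/\eta\rceil$, computed by binary search.
* *Ranking*, once for each of the three sides of the graph. On that side keep only edges with $|r|\le\theta$, and give them $f=0$. For edges $e_1,e_2$ on the other two sides, sort all numbers $r(e_1)+\theta$ and $-r(e_2)$ together, giving equal numbers equal ranks. Let $f(e_1)$ be the first rank and $f(e_2)$ minus the second.

In both cases $f(t)<0$ implies $r(t)<0$. Thus every negative triangle of a filter is negative under $w$.

Conversely, let an unmarked triangle have $w(t)=-\rho<0$, and take a model that captures it. There is a threshold with $\min_{e\in t}|r(e)|\le\theta\le H\rho$. If $\theta\ge\rho/10$, rounding keeps $t$ and raises its weight by at most $3\eta\le3\rho/10$. If $\theta<\rho/10$, use ranking for the side of its edge of least $|r|$. Then $r(e_1)+r(e_2)+\theta\le-\rho+2\theta<0$. In either case $h(t)=0$ and $f(t)<0$.

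Each model gives $O(R^{72})$ filters, as required. ∎

## 7 Parameters and the linear-loss bounds

*Proof of Theorem 1.1.* *APSP.* Line 1 of Algorithm 1 costs $\widetilde O(n^2\sqrt d)$ and leaves $O(n^2\sqrt d)$ negative triangles in expectation. Each layer has $O(n^2d/g^3)$ cubes. Over all blocks, there are therefore $\widetilde O(R^{107}(n/g)^3)$ oracle calls.

Writing the oracle inputs costs $\widetilde O(n^2dR^{143}/g)$ per block. Every cube scanned in line 5 contains a negative triangle of $w$, and a triangle belongs to at most one cube per layer. The expected scanning cost per block is thus
$$\widetilde O(n^2\sqrt d\,g^3R^{107})=\widetilde O(n^2dR^{107}/g).$$
All these costs are $\widetilde O(n^2d/R)$. Summing over the blocks and the $O(\log n)$ products gives the bound.

*Determinism.* Only line 1 is random. The selection lemma of Essayag and Zabokritskiy [9, Lemma 4.1] applies when $d^4(1+\log_2(d^2))\le n^{0.3}$. With rank scale $\sqrt d$, it deterministically finds incumbents that are each beaten by $O(\sqrt d\log n)$ candidates. It uses rectangular matrix multiplication and takes time $\widetilde O(n^{2+\varepsilon'}\sqrt d)$ for any fixed $\varepsilon'>0$. Use it with $\varepsilon'<c_0$.

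*Exact Triangle.* Give missing edges a weight too large to occur in a zero triangle, and let $w^*$ be the resulting weighting of a block. Sample $\sqrt d$ candidates, and let $p(i,j)$ minimize $|w^*(i,p,j)|$ over the sample. Call this minimum $\Delta_{ij}$. If it is zero, we are done. Call a triangle *close* if $|w^*(t)|<\Delta_{ij}$. There are $O(n^2\sqrt d)$ close triangles in expectation.

Apply Lemma 2.1 to the weights (1) for these incumbents. Add $w^*(i,p,j)$ to $r(ij)$, and increase $H$ by one. Now $h(t)=0$ implies $w^*(t)=r(t)$. Each unmarked zero triangle has a model with $h(t)=0$ and $|r(e)|\le H\Delta_{ij}$ on its edges. Choose thresholds as before and modify the two constructions.

* For rounding, use $f=\lfloor r/\eta\rfloor$, and keep $ij$ only if $\Delta_{ij}\ge10\eta$. Test $f(t)\in\{0,-1,-2\}$.
* For ranking, keep $ij$ only if $\Delta_{ij}>10\theta$. Scan the numbers $r(e_1)$ and $-r(e_2)$ in sorted order. Start a new class when a number exceeds the first of the current class by more than $\theta$. Increase the class label by one if the gap from the previous number is at most $\theta$, and by two otherwise. Use these labels as ranks and test $f(t)\in\{-1,0,1\}$.

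In the second construction, numbers within $\theta$ have labels within one, and labels within one imply numbers within $3\theta$. Hence a triangle with $h(t)=0$ that passes either test is close. An unmarked zero triangle passes the first test if $\theta\ge\Delta_{ij}/10$, and the second otherwise. Each test takes three Exact Triangle calls per cube, on $Lh+f$ with a constant added to one side. The cost analysis is unchanged. ∎

## 8 A lossless reduction to zero-triangle listing

We now prove Theorem 1.2, so we may call the oracle only polylogarithmically often. Matrix multiplication finds the triangles that are far from zero. A linear system makes the others accessible to hashing, and different scales share one oracle call. This section uses whole matrices in place of blocks. Put $q=\lceil n^\delta\log^2n\rceil$, and note that $\delta\le(3-\omega)/5\le1/5$.

### 8.1 The decision problem and its pivots

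It suffices to solve the following problem polylogarithmically many times. Given a complete tripartite graph with real weights $w=A+B+C$ and $\widetilde O(n^2)$ negative triangles, decide which edges $ij$ lie in one.

This is a standard sampling reduction. Order the candidates randomly and compute the min-plus product over prefixes of doubling length. Let $-C$ be the product over the previous prefix. With high probability, each $(i,j)$ has at most $b=O(\log n)$ negative triangles in the next prefix. Each of them is isolated by one of $O(\log^2n)$ random candidate subsets of rate $1/(2b)$. For each subset and bit position, solve the decision problem on the candidates whose index has that bit set. The answers spell out the isolated indices, which we evaluate.

To solve the decision problem, sample $q$ *pivots* from each part. For an edge $e$, let $\Delta(e)$ be the least absolute weight of a triangle formed by $e$ and a pivot, and let $p(e)$ attain it. With high probability,
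$$\text{each edge $e$ lies in $O((n/q)\log n)$ triangles with $|w(t)|<\Delta(e)$.}\tag{6}$$

For each $k\in K$ and pivot $p\in K$, sort the keys (2). Cut them into $O(q^2)$ buckets of size at most $\lceil n/q^2\rceil$, with separators as before. Mark all triangles whose two keys share a bucket. Do the same in the other two orientations. This costs $\widetilde O(n^3/q)$. For $t=(i,k,j)$ and $p=p(ij)$, we have
$$|w(t)-(a_i-b_j)|=\Delta(ij).\tag{7}$$

### 8.2 Triangles far from zero

This step combines Fredman's trick with dominance products [6, 15]. It also replaces a sum by its larger term, as in Bringmann, Künnemann and Węgrzycki [4].

**Lemma 8.1.** In time $\widetilde O(n^3/q)+q^4n^{\omega+o(1)}$, one can report edges, each lying in a negative triangle, that include all edges of each unmarked triangle with $w(t)<-3\min_{e\in t}\Delta(e)$.

*Proof.* By symmetry, suppose the minimum is attained at $ij$. By (7), $b_j-a_i>2\Delta(ij)$. Put a balanced binary tree over the buckets of $(k,p)$. Let $s_\nu$ be the last key in the left subtree of a node $\nu$. At some node, $a_i$ is on the left and $b_j$ on the right. Then $s_\nu-a_i>\Delta(ij)$ or $b_j-s_\nu>\Delta(ij)$. Conversely, for keys so placed, either inequality implies $w(t)<0$. We treat the first, since the second is symmetric.

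For each $(i,p)$, sort the columns with $p(ij)=p$ by $\Delta(ij)$ and cut them into groups of size at most $\lceil n/q^2\rceil$. For each $(i,k,p)$ and each of the $O(\log n)$ nodes with $a_i$ on the left, at most one group satisfies the inequality only in part. Evaluate that group directly. The total cost is $\widetilde O(n^3/q)$.

For each $p$, form an unweighted tripartite graph on the pairs $(i,\text{group})$, the pairs $(k,\nu)$ and the columns. Join a group to its columns. Join $(k,\nu)$ to $j$ if $b_j$ is on the right of $\nu$. Join $(i,\text{group})$ to $(k,\nu)$ if $a_i$ is on the left and the whole group satisfies the inequality.

Boolean matrix products find all edges of this graph that lie in triangles, and we report the corresponding original edges. Over all $p$ there are $O(nq^2)$ vertices of the first kind, and each $p$ has $O(nq^2)$ of the second. Thus $O(q^4)$ products of $n\times n$ matrices suffice. ∎

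### 8.3 A common scale for each remaining triangle

It remains to find the unmarked *targets*, the triangles with
$$-3\min_{e\in t}\Delta(e)\le w(t)<0.$$
Discard edges with $\Delta(e)=0$. Apply Lemma 3.3 with $\mu=\Delta$ and $Q=q$, and store the thresholds in a balanced search tree.

For a target that is still unmarked, take the highest node $\sigma$ in the closed interval spanned by its three $\Delta$-values. The searches for all three values reach this node.

We therefore make one *round* for each tree depth and each choice of a *fine* side and a *coarse* side, which may coincide. Color an edge by the node $\sigma$ that its search visits at that depth, and drop it if there is none. On the fine side keep only edges with $\Delta(e)\le\sigma$. On the coarse side keep only those with $\Delta(e)\ge\sigma$. Every unmarked target survives and is monochromatic in one of these $O(\log n)$ rounds.

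**Lemma 8.2.** In one round, we can give the edges integer weights $W(e)$ of $\widetilde O(nq)$ bits, and give polynomially bounded tags to the edges on the two sides other than the fine side, so that the following holds with high probability. Call a triangle *compatible* if it has a single color $\sigma$ and its two tags agree.

1. Every surviving unmarked monochromatic triangle with $|w(t)|\le3\sigma$ is compatible and satisfies $|\sigma W(t)/n^2-w(t)|\le\sigma/4$.
2. Every compatible triangle satisfies this inequality or has $|W(t)|>3.5n^2$.

The tags, and the residues of $W$ modulo any $O(\log n)$-bit prime, can be computed in time $\widetilde O(n^2q^4)+q^2(nq)^{\omega+o(1)}$.

*Proof.* Assume $ij$ is the fine side, and fix a color $\sigma$. Introduce $m\le2nq$ variables $x_{ip},x_{pj}$, for pivots $p\in K$. Let $x^*$ be the vector of their true values $A_{ip},B_{pj}$.

*Eliminating the other weights.* For each $k$ form an auxiliary graph. Its nodes are the edges $ik$ of color $\sigma$, with values $A_{ik}$; the edges $kj$ of that color, with values $-B_{kj}$; and the $O(q^3)$ separators belonging to $k$. Consider the following oriented links, for every pivot $p$:

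* from $ik$ to the separators ending the bucket of $a_i$ and the preceding bucket, with the linear form $x_{ip}$;
* from $kj$ to the corresponding separators for $b_j$, with the form $-x_{pj}$;
* between consecutive separators of $(k,p)$, with the form $0$.

Keep a link if the difference of its endpoint values is within $4\sigma$ of its form at $x^*$.

Choose a rooted spanning forest, and tag each node by its root. Every link has a separator as an endpoint, so forest paths have length $O(q^3)$. The value of a node $e$ is therefore the value of its root plus $F_e(x^*)+E_e$. Here $F_e$ is a sum of $O(q^3)$ signed variables and $|E_e|=O(q^3\sigma)$.

Each nonforest link closes a cycle. The sum of forms around it is a form $Z$ with $O(q^3)$ terms and $|Z(x^*)|=O(q^3\sigma)$. Let $\mathcal L$ be the rational span of these cycle forms over all $k$.

For a vector $x$, give $ik$, $kj$ and $ij$ the respective weights
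$$F_{ik}(x)+E_{ik},\qquad-F_{kj}(x)-E_{kj},\qquad-x_{ip}-x_{pj}+w(i,p,j),\tag{8}$$
where $p=p(ij)$. A triangle then has weight $Z_t(x)+E_t$, with $Z_t=F_{ik}-F_{kj}-x_{ip}-x_{pj}$ and a constant $E_t$. If $t$ is compatible, this weight equals $w(t)$ at $x=x^*$.

For a triangle as in item 1, (7) gives $|a_i-b_j|\le4\sigma$. These keys lie in different buckets, so the separators between them form a path of kept links from $ik$ to $kj$. Its total form is $x_{ip}+x_{pj}$. Hence the tags agree and $Z_t\in\mathcal L$.

*Replacing $x^*$ by a bounded vector.* Choose a basis of $\mathcal L$ among the cycle forms. Complete it by coordinate forms to a nonsingular $m\times m$ integer matrix $M$. By Cramer's rule, every nonzero coefficient of any $Z_t$ in the rows of $M$ has magnitude between $1/D$ and $D$, for some $D=2^{O(m\log n)}$. Fix $\beta=O(m\log n)$ with $2^\beta\ge n^{10}mD$.

Solve $M\tilde x=y$ for the following $y$. For a basis form $Z$, take $Z(x^*)$ rounded to a multiple of $2^{-\beta}\sigma$. This rounding takes $O(\beta)$ real operations because $|Z(x^*)|=O(q^3\sigma)$. For each other row, take $\sigma$ times an independent uniform integer in $[2^\beta]$.

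If $Z_t\in\mathcal L$, then $|Z_t(\tilde x)-Z_t(x^*)|\le\sigma/n^{10}$. Otherwise a random entry of $y$ has a coefficient of magnitude at least $1/D$ in $Z_t(\tilde x)$, so
$$\Pr\big[\,|Z_t(\tilde x)+E_t|\le4\sigma\,\big]\le(8D+1)2^{-\beta}.$$

Round $\tilde x$ and the constants in (8) to multiples of $\sigma/n^2$. All these constants are $O(q^3\sigma)$, since $ij$ is fine. Let $W$ be the weights (8) in this unit. Rounding changes a triangle weight by $O(q^3\sigma/n^2)$, which proves both items for large $n$.

*Cost.* The cycle forms have $O(n^2q^4)$ terms over all colors. Cheung, Kwok and Lau [7] find a maximal independent set of rows of a matrix of rank at most $m$ in time nearly linear in its number of nonzeros, plus $m^{\omega+o(1)}$. We run their randomized algorithm modulo a random $O(\log n)$-bit prime, which preserves the rank with high probability. Applying it to the transposed basis identifies the coordinate forms to add.

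Storjohann [18] solves a nonsingular $m\times m$ integer system with $O(\log m)$-bit entries and an $O(m\log m)$-bit right side, entry by entry, in expected time $m^{\omega+o(1)}$. There are at most $q^2$ colors. To obtain residues of $W$, reduce the $m$ rounded coordinates first and then evaluate (8). ∎

### 8.4 The oracle calls

*Proof of Theorem 1.2.* In each round we list the compatible triangles with
$$-\tfrac{13}{4}n^2\le W(t)\le\tfrac14n^2.\tag{9}$$
By Lemma 8.2, these include the round's targets. Every one of them has $w(t)\le\sigma/2$, while its coarse edge has $\Delta(e)\ge\sigma>0$. It is therefore negative or counted in (6). Their number is $O((n^3/q)\log n)\le n^{3-\delta}$ for large $n$.

Reduce $W$ modulo a random prime with a sufficiently large $O(\log n)$ number of bits. With high probability, no further triangle becomes congruent to a value in (9). The condition is now that a sum of three residues lies in one of $O(1)$ intervals.

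By the standard scaling argument [19], such a condition is a union of $O(\log n)$ equations. For completeness, the equation
$$\lfloor x/2^\ell\rfloor+\lfloor y/2^\ell\rfloor+\lfloor z/2^\ell\rfloor=f$$
confines $x+y+z$ to $[2^\ell f,\,2^\ell f+3(2^\ell-1)]$. For each $\ell$, use the $O(1)$ values of $f$ whose range lies inside the desired interval and within $O(2^\ell)$ of an endpoint. A sum at distance $s\ge4$ from the nearer endpoint is covered when $s/8<2^\ell\le s/4$. The other sums are covered at $\ell=0$.

Equality of colors and tags adds three linear equations. Pack these and the scaling equation into one polynomially bounded integer weight per edge. We obtain $O(\log n)$ listing instances per round, each meeting the oracle's promise. Evaluate the listed and marked triangles with the real weights. Together with Lemma 8.1, this solves the decision problem.

The work outside the oracle is
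$$\big(n^3/q+n^2q^4+q^4n^\omega+q^2(nq)^\omega\big)n^{o(1)}\le n^{3-\delta+o(1)},$$
since $\delta\le(3-\omega)/(3+\omega)$.

For Exact Triangle, complete the graph as in Section 7 and sample pivots directly. Stop if some $\Delta(e)$ is zero. Otherwise let the targets be the zero triangles, omit Section 8.2, and replace (9) by $|W(t)|\le n^2/4$. Every listed triangle has $|w(t)|\le\sigma/2$, so (6) again bounds their number. ∎

## 9 Conclusion

Real APSP and real Exact Triangle reduce combinatorially to their integer versions with a constant-factor loss in the exponent saving, provided that the integer running time is polynomial in the bit length. With fast matrix multiplication, both reduce without loss to listing $n^{3-\delta}$ integer zero triangles, for $0<\delta\le(3-\omega)/(3+\omega)$.

Two questions remain. One is whether real APSP reduces to integer APSP with no loss at all. The other is whether the APSP instances in Theorem 1.1 can be given polynomially bounded weights.

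## References

1. A. Abboud, N. Fischer, C. Jin, V. Vassilevska Williams and Z. Xi. All-pairs shortest paths with few weights per node. STOC 2025.
2. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.
3. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
4. K. Bringmann, M. Künnemann and K. Węgrzycki. Approximating APSP without scaling: equivalence of approximate min-plus and exact min-max. STOC 2019.
5. T. M. Chan, R. Itakura, Z. Ma and Y. Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.
6. T. M. Chan, V. Vassilevska Williams and Y. Xu. Fredman's trick meets dominance product. STOC 2023.
7. H. Y. Cheung, T. C. Kwok and L. C. Lau. Fast matrix rank algorithms and applications. J. ACM 60(5), 2013.
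8. Z. Dvir and A. Shpilka. Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. SIAM J. Comput. 36(5), 2007.
9. I. B. Essayag and A. L. Zabokritskiy. Faster deterministic all-pairs shortest paths with real edge weights. arXiv:2611.17215, 2026.
10. N. Fischer. Universe reduction for APSP: equivalence of three fine-grained hypotheses. STOC 2026; arXiv:2603.27736.
11. N. Fischer, A. Polak and J. Schmidt. Real-to-integer reduction for all-pairs shortest paths. arXiv:2611.04847, 2026.
12. A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7(1), 1987.
13. M. L. Fredman. New bounds on the complexity of the shortest path problem. SIAM J. Comput. 5(1), 1976.
14. A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. Math. Ann. 261, 1982.
15. J. Matoušek. Computing dominances in $E^n$. Inform. Process. Lett. 38(5), 1991.
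16. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
17. I. D. Shkredov and S. Yekhanin. Sets with large additive energy and symmetric sets. J. Combin. Theory Ser. A 118(3), 2011.
18. A. Storjohann. The shifted number system for fast linear algebra on integer matrices. J. Complexity 21(4), 2005.
19. V. Vassilevska Williams and R. Williams. Finding, minimizing, and counting weighted subgraphs. SIAM J. Comput. 42(3), 2013.
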